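# On the existence of risk rates and large deviations in planar Markov experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayes risk between two finite irreducible Markov chains always has an exponential rate. We show that this fails in the plane, even when one hypothesis makes the rows of an $n\times n$ array independent ergodic Markov chains and the other does so for the columns. For a class of regular fields, which contains these and all stationary nearest neighbour Gibbs fields with a safe state, we determine the possible lower and upper rates $a,b$. They are exactly the pairs with $a=b$ or $0<a<b<2a$. For rational parameters the finite limits that occur are exactly the nonnegative limits of computable sequences, and existence of the limit is undecidable. We also construct a hard core model without a free boundary microcanonical entropy, and a hard core Gibbs measure with exponentially decaying correlations that has no large deviation principle.

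Keywords: Markov field, Bayes risk, Large Deviations, Tilings.

## 1 Introduction

Two different irreducible Markov chains on a finite set can be told apart with exponentially small error. Scheffel and v. Weizsäcker [SW97] found the exponent without any assumption on the zeroes of the transition matrices $\pi_0,\pi_1$. The minimal Bayes risk after $n$ steps satisfies

$$\lim_{n\to\infty}\frac1n\log B_n=\max_I\ \inf_{0<t<1}\log\rho(\pi_t^I). \tag{1}$$

Here $\rho$ is the spectral radius and $\pi_t$ has the entries $\pi_0(i,j)^t\pi_1(i,j)^{1-t}$. It is restricted to a *string* $I$, a sequence of communicating classes that a path possible under both hypotheses can visit in turn. Their paper closes with the prospect of treating more general processes.

Markov random fields are the natural next class, since the empirical pair measure still determines the likelihood up to boundary terms. Without zeroes, Chernoff's formula [Che52] carries over by the large deviation theorems of [FO88] and [Oll88]. In this paper we ask what becomes of (1) in the plane when zeroes are allowed.

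The whole answer is visible in a very simple experiment. We observe an $n\times n$ array. Under $P_0$ its rows are independent stationary chains with matrix $\pi_0$, and under $P_1$ its columns are independent stationary chains with matrix $\pi_1$. Both matrices are irreducible and aperiodic. The arrays possible under both hypotheses are crosswords in the sense of Shannon [Sha48].

We show that $-n^{-2}\log B_n$ need not converge (Theorem 2). It can follow any slowly oscillating, efficiently computable sequence whose upper limit is less than twice its lower limit (Theorem 3). Our main result (Theorem 4) lists all pairs of lower and upper rates of the regular fields defined in section 2, for real and for rational parameters. Section 6 contains the corresponding counterexamples in large deviation theory.

The reason is geometric. On the line, two classes are joined by a path of bounded length or not at all. In the plane, a wall of height $n$ between two phases may need a width that is negligible for some $n$ and proportional to $n$ for others.

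Earlier existence results rest on an assumption that allows patterns to be glued together. Examples are the specification property in [EKW94] and two-sided factorization in [HMO07]. Non-Markovian stationary measures for which the pressure or the relative entropy density fails to exist are collected in [EFS93], Appendix A.5.2. In our experiments, by contrast, the Hellinger integrals of all orders $0<t<1$ do have a rate.

The closest results in spirit concern subshifts of finite type. They are the description of their entropies [HM10] and entropy dimensions [Mey11], and the divergence of Gibbs states at zero temperature [CH10]. Coding computations by tiles goes back to Wang and Berger [Ber66], and machines started in arbitrary configurations were studied by Hooper [Hoo66]. We use these two ideas, but give the constructions in full.

## 2 Notations

Let $S$ be a finite set and $\Lambda_n=\{1,\dots,n\}^2$. An *array* is an element $x\in S^{\Lambda_n}$. If $P$ is a probability measure on $S^{\mathbb Z^2}$, then $P^n$ is its marginal on $\Lambda_n$. Two nonnegative $S\times S$-matrices $\varphi,\chi$ define

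$$G(x)=\prod\varphi\big(x(i,j),x(i+1,j)\big)\prod\chi\big(x(i,j),x(i,j+1)\big),\qquad Z_n=\sum_{x\in S^{\Lambda_n}}G(x),$$

where the products run over the horizontal and the vertical pairs in $\Lambda_n$. We call $x$ *possible* if $G(x)>0$. The letters $c,C$ denote positive constants which may change from line to line.

**Definition 1:** *A stationary measure $P$ is a **regular field** if there are $\varphi,\chi,C$ and $\ell\in\mathbb N$ with the following properties.*

*(R1) $C^{-n}G(x)/Z_n\le P^n(x)\le C^nG(x)/Z_n$ for all $n$ and all $x\in S^{\Lambda_n}$.*

*(R2) For every possible $y\in S^{\Lambda_k}$ there is $c(y)>0$ such that, given all sites at sup-distance greater than $\ell$ from $\Lambda_k$, the conditional probability of $y$ is a.s. at least $c(y)$.*

*The field is **rational** if $\varphi,\chi$ can be chosen rational.*

**Example 1:**

i) Let $\pi$ be a primitive (irreducible and aperiodic) transition matrix. In the *row field* of $\pi$ the rows are independent stationary $\pi$-chains. (R1) holds with $\varphi=\pi$ and $\chi\equiv1$. (R2) holds as soon as $\pi^{\ell+1}>0$, because the conditioned rows are independent Markov bridges. The *column field* is defined in the same way.

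ii) A state $*$ is *safe* if its rows and columns in $\varphi$ and $\chi$ are positive. Then every stationary Gibbs measure for the weights $\varphi,\chi$ is regular. For (R2), surround $y$ by a ring of $*$'s. Such a ring around $\Lambda_n$ has probability at least $c^n$, which gives the lower bound in (R1). The upper bound holds because the partition function of $\Lambda_n$ with any boundary condition is at least $c^nZ_{n-2}\ge C^{-n}Z_n$.

**Definition 2:** *For two regular fields $P_0,P_1$ put*

$$B_n=\frac12\sum_x P_0^n(x)\wedge P_1^n(x),\qquad r_n=-\frac1{n^2}\log B_n .$$

*The **lower and upper risk rates** are $a=\liminf r_n$ and $b=\limsup r_n$, with values in $[0,\infty]$. A **crossword experiment** consists of the row field of $\pi_0$ and the column field of $\pi_1$, where $\pi_0,\pi_1$ are primitive matrices on the same set.*

We write $G_\theta$ for the weight of $P_\theta$, and call an array *common* if it is possible for both fields.

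**Remark 1:** The minimal Bayes risk $B_n$ decreases in $n$. Another positive prior changes it by a bounded factor. The entropy risk, i.e. the expected entropy of the posterior, lies between $(2\log2)B_n$ and the binary entropy of $B_n$. Hence our results on rates also hold for the entropy risk.

## 3 The risk rates

We begin with what remains true in the plane. Parts a) and b) use the standard gluing and reflection arguments (for the latter compare [Fri97]).

**Theorem 1:** *Let $P_0,P_1$ be regular fields. For $0<t<1$ the limit*

$$\psi(t)=\lim_{n\to\infty}n^{-2}\log\sum_xP_0^n(x)^tP_1^n(x)^{1-t}$$

*exists in $[-\infty,0]$.*

*a) If every array possible for $P_0$ is possible for $P_1$, or conversely, then $a=b=-\inf_{0<t<1}\psi(t)$.*

*b) If the matrices $\varphi,\chi$ of both fields can be chosen symmetric, then $a=b$. This includes crossword experiments of two reversible chains.*

*c) In every case $a=b$ or $0<a<b<2a$.*

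The restriction in c) is the only one, even for fixed zeroes.

**Theorem 2:** *There are a finite set $S$ and two patterns of zeroes with the following property. Whenever $0<a\le b<2a$, some crossword experiment whose matrices have exactly these zeroes has lower rate $a$ and upper rate $b$.*

**Remark 2:**

i) Example 1 of [SW97] has two classes, with costs $(u,v)$ and $(v,u)$ per observation under the two hypotheses, where $u\le v$. Its rate is $v$ when the classes are separated, and close to $(u+v)/2$ when they are weakly joined. In our construction both values occur in a single experiment, at different sample sizes.

ii) Changing the positive entries by factors between $e^{-\delta}$ and $e^{\delta}$ changes $r_n$ by at most $\delta+o(1)$. So the rate fails to exist on a nonempty open set of pairs of matrices with the given zeroes.

## 4 Extensions

We can prescribe the whole sequence $(r_n)$, up to $o(1)$.

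**Definition 3:** *A sequence $(q_n)$ of rationals is **slowly oscillating** if $\max_{n\le n'\le2n}|q_{n'}-q_n|\to0$. It is **efficiently computable** if $q_n$ can be computed from the binary expansion of $n$ in time polynomial in $\log n$.*

**Theorem 3:** *Let $(q_n)$ be slowly oscillating and efficiently computable, with*

$$0<\liminf q_n\le\limsup q_n<2\liminf q_n.$$

*Then there is a crossword experiment with rational matrices such that $r_n-q_n\to0$.*

Our main result needs neither slow oscillation nor a bound on the running time.

**Theorem 4:** *Let $0\le a\le b\le\infty$.*

*a) The numbers $a,b$ are the lower and upper risk rates of two regular fields if and only if*

$$a=b\qquad\text{or}\qquad0<a<b<2a. \tag{2}$$

*b) Finite $a,b$ are the rates of two rational regular fields if and only if (2) holds and they are the lower and upper limits of a computable sequence of rationals.*

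*In both parts a crossword experiment suffices, with rational matrices in part b).*

**Corollary:** *Consider crossword experiments with rational matrices.*

*a) The finite values of $\lim r_n$ are exactly the nonnegative limits of computable sequences of rationals.*

*b) The problem of deciding from $\pi_0,\pi_1$ whether $a=b$ is $\Pi^0_3$-complete. In particular it is undecidable.*

**Remark 3:** One might hope that (1) survives whenever the limit exists, with $\log\rho$ replaced by pressures of finitely many planar systems with rational weights. By (3) below, each such pressure is computably approximable from above. This property passes to infima over $t$ and to finite maxima. There are negative limits of computable sequences which do not have it. So the Corollary excludes such a formula.

## 5 Proofs of Theorems 1 to 4

### I. Proof of Theorem 1

For arrays on $\Lambda_n$ put $F_n(t)=\sum G_0^tG_1^{1-t}$ and $D_n=\sum G_0\wedge G_1$. Cut $\Lambda_N$ into $\lfloor N/n\rfloor^2$ squares of side $n$ and a remainder. At most $C(N^2/n+Nn)$ sites and pairs do not lie within one of the squares. Therefore, uniformly in $t$,

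$$\limsup_{N\to\infty}N^{-2}\log F_N(t)\le n^{-2}\log F_n(t)+C/n. \tag{3}$$

So $n^{-2}\log F_n(t)$ converges. The same argument shows that $n^{-2}\log Z_n$ converges for each field, and the limit is finite because $Z_n\ge c^{n^2}$. Multiplying $\varphi$ by a constant, we make this limit zero. By (R1) we then have $P_\theta^n(x)=G_\theta(x)e^{o(n^2)}$ uniformly in $x$. Thus $\psi(t)=\lim n^{-2}\log F_n(t)$ and $B_n=D_ne^{o(n^2)}$.

a) From $D_n\le F_n(t)$ we get, without any assumption,

$$a\ge-\psi(t)\qquad(0<t<1). \tag{4}$$

Suppose that every array possible for $P_0$ is common. Fix $n$ and place $K=\lfloor N/(n+\ell)\rfloor^2$ squares of side $n$ in $\Lambda_N$, at mutual distances greater than $\ell$. By (R2), any common arrays $y_1,\dots,y_K$ on these squares occur together with positive $P_0$-probability. Hence they extend to a common array on $\Lambda_N$, and

$$D_N\ge e^{-C(N^2/n+Nn)}\sum_{y_1,\dots,y_K}\Big(\prod_iG_0(y_i)\Big)\wedge\Big(\prod_iG_1(y_i)\Big).$$

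By Chernoff's theorem for independent observations [Che52], the $K$-th root of the sum tends to $\inf_{0<t<1}F_n(t)$. (To obtain probability vectors, divide $G_0$ and $G_1$ by the same large constant and put the missing masses on two different new points.) With (3) this gives

$$-b\ \ge\ \frac{n^2}{(n+\ell)^2}\Big(\inf_t\psi(t)-\frac Cn\Big)-\frac Cn .$$

Let $n\to\infty$ and use (4).

b) We may assume $D_n>0$ for all $n$, since otherwise $a=b=\infty$. Choose values on the outer ring of $\Lambda_n$ such that the class of common arrays with these values contributes at least $|S|^{-4n}D_n$ to $D_n$.

For $N=k(n-1)+1$, cover $\Lambda_N$ by $k^2$ squares of side $n$ which overlap along their sides. Fill the square with index $(i,j)$ with any array of the class, reflected left to right if $i$ is odd and top to bottom if $j$ is odd. These arrays agree on the overlaps, and by symmetry the reflections preserve both weights. Only $O(k^2n)$ pairs are counted twice. A minimum of products is at least the product of the minima, so

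$$D_N\ge(e^{-Cn}D_n)^{k^2}.$$

Since $B_N$ is monotone in $N$, we obtain $b\le(-\log D_n+Cn)/(n-1)^2$ for every $n\ge2$. Hence $b\le a$.

If $\pi$ is reversible with stationary law $\mu$, we may replace it in (R1) by the symmetric matrix $\pi(s,s')\sqrt{\mu(s)/\mu(s')}$.

c) By a) we may assume that each field has a possible array which is impossible for the other. A common array contains neither of them. Applying (R2) to $cn^2$ well separated squares, we find $\gamma>0$ such that the common arrays have probability at most $e^{-\gamma n^2}$ under both fields for large $n$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_x\sqrt{P_0^n(x)P_1^n(x)}\Big)^2\le 2B_n\sum_{x\text{ common}}P_0^n(x)\vee P_1^n(x)\le4B_ne^{-\gamma n^2}.$$

If $a=\infty$, then $a=b$. Otherwise (4) gives $b\le-2\psi(\frac12)-\gamma\le2a-\gamma$. *q.e.d.*

### II. Walls

A *machine* has finitely many states, a finite alphabet, and $k$ heads on a tape of $w$ cells. The *label* of a cell consists of its symbol and two fixed marks, which say whether the cell is the first and whether it is the last. The *view* consists of the state and the $k$ scanned labels.

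For each view the machine either halts or prescribes the following:

- a new state;
- for each head, a map of the alphabet which is applied to the scanned symbol (in the order of the heads, if they share a cell);
- moves $e_1,\dots,e_k\in\{-1,0,1\}$, none of which leaves the tape.

A *configuration* is any choice of state, symbols and head positions. Let $L(w)$ be the supremum of the number of configurations in a run on $w$ cells, **started in any configuration**. Put

$$W(n)=\min\{w:L(w)\ge n\},\qquad\min\emptyset=\infty.$$

To a machine we attach a finite set $T$ of *letters*. It consists of $\oplus$, $\ominus$ and the *wall letters*. A wall letter records a view, a label and offsets $d_1,\dots,d_k\in\{-2,\dots,2\}$. If $d_l=0$, the label must be the $l$-th label of the view. A letter marked first must have all $d_l\le0$, and a letter marked last must have all $d_l\ge0$.

The allowed horizontal pairs (left, right) are:

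- $(\oplus,\oplus)$ and $(\ominus,\ominus)$;
- $(\oplus,s)$ if $s$ is marked first, and $(s,\ominus)$ if $s$ is marked last;
- wall letters $(s,s')$ with the same view, if $s$ is not last, $s'$ is not first, and for each $l$ either $d_l'=d_l+1$ or $d_l'=d_l=\pm2$.

The allowed vertical pairs (lower, upper) are $(\oplus,\oplus)$, $(\ominus,\ominus)$, and the wall letters $(s,s')$ such that:

- the view of $s$ does not halt, and $s'$ records the prescribed new state;
- $s'$ has the marks of $s$, and its symbol arises from that of $s$ by the maps of the heads with $d_l=0$;
- for each $l$ we have $d_l'=0$ if and only if $d_l=e_l$.

An array is *admissible* if all its pairs are allowed.

**Lemma 1:**

*a) An admissible array on $\Lambda_n$ consists, from left to right, of $n_+$ columns of $\oplus$, $w$ columns of wall letters and $n_-$ columns of $\ominus$. If $n_+,n_->0$, then $w\ge W(n)$.*

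*b) If $W(n)\le n$, then every triple $(n_+,W(n),n_-)$ with sum $n$ occurs.*

*c) There are $e^{O(n\log n)}$ admissible arrays on $\Lambda_n$.*

**Proof:** The horizontal rules give each row the stated form. The vertical rules preserve the three types of letters and the marks along each column.

If $n_+,n_->0$, the wall in each row runs from a letter marked first to a letter marked last. Along it $d_l$ vanishes exactly once, say in cell $p_l$, and in cell $i$ it equals $i-p_l$ truncated to $[-2,2]$. So such words correspond bijectively to configurations on $w$ cells. By the vertical rules, one word may stand above another exactly if it codes the next configuration. Thus a complete wall of width $w$ and height $n$ exists exactly if $L(w)\ge n$. This proves a) and b).

In any admissible array, a row is determined by the row below it, its view and its $k$ sequences of offsets. There are at most $n+4$ choices for each sequence. So there are at most $|T|^n\big(|T|(n+4)^k\big)^n$ admissible arrays. *q.e.d.*

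### III. From letters to chains

We make both transition graphs primitive without creating new arrays. Put $S=T\sqcup\mathbb Z_5$, and let $\sigma$ be the cycle $0\to1\to3\to4\to2\to0$. For $i\in\mathbb Z_5$ and $s\in T$ we allow in addition

$$\text{horizontally: }(i,i+1),\ (0,s),\ (s,0);\qquad\text{vertically: }(i,\sigma(i)),\ (4,s),\ (s,4).$$

**Lemma 2:** *For any nonempty $T$ with any allowed pairs, both graphs on $S$ are primitive. For $n\ge2$, no admissible array contains an element of $\mathbb Z_5$.*

**Proof:** Both graphs are strongly connected and have cycles of lengths 2 and 5.

Consider an admissible $2\times2$ block containing an element of $\mathbb Z_5$. Such an element equals $0$ if its horizontal neighbour is a letter, and $4$ if its vertical neighbour is a letter. This excludes three letters, and also two letters on a diagonal. Two adjacent letters would force the horizontal pair $(4,4)$ or the vertical pair $(0,0)$, and neither is allowed.

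If there is exactly one letter, the opposite entry is a vertical neighbour of $0$ and a horizontal neighbour of $4$. It would lie in $\{1,2\}\cap\{3,0\}=\emptyset$.

If there is no letter, then $\sigma(i+1)=\sigma(i)+1$ for some $i$. But the differences $\sigma(i+1)-\sigma(i)$ are $2,2,4,3,4$. *q.e.d.*

Now fix real numbers with

$$0<u\le v<\lambda,\qquad e^{-u}+|T|e^{-\lambda}<1, \tag{5}$$

and put $m=(u+v)/2$. Define

$$\pi_0(\oplus,\oplus)=\pi_1(\ominus,\ominus)=e^{-u},\qquad\pi_0(\ominus,\ominus)=\pi_1(\oplus,\oplus)=e^{-v}.$$

On all other allowed horizontal pairs of letters let $\pi_0=e^{-\lambda}$. On all other allowed vertical pairs of letters let $\pi_1=e^{-\lambda}$. The remaining mass in the row of a letter is positive by (5). It goes to $0$ under $\pi_0$ and to $4$ under $\pi_1$. From a state in $\mathbb Z_5$, each chain jumps uniformly to its allowed successors. By Lemma 2 this defines a crossword experiment.

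**Proposition 1:** *In this experiment*

$$r_n=\min\Big\{v,\ m+(\lambda-m)\frac{W(n)}n\Big\}+o(1).$$

**Proof:** For $n\ge2$ the common arrays are the admissible arrays of Lemma 1. For these we have, uniformly,

$$-\log P_0^n(x)=n(n_+u+n_-v+w\lambda)+O(n),$$

$$-\log P_1^n(x)=n(n_+v+n_-u+w\lambda)+O(n).$$

By Lemma 1 c), $r_n$ differs by $o(1)$ from the minimum over these arrays of

$$\frac1n\Big(\max\{n_+u+n_-v,\ n_+v+n_-u\}+w\lambda\Big).$$

If $n_+=0$ or $n_-=0$, this is at least $v$, with equality for the constant array $\oplus$. Otherwise it is at least $m+(\lambda-m)w/n$, and $w\ge W(n)$.

If $W(n)\le n$, Lemma 1 b) with $|n_+-n_-|\le1$ attains the second bound up to $O(1/n)$. If $W(n)>n$, the second bound exceeds $v$ and plays no role. *q.e.d.*

### IV. Controlling the lifetime

It remains to control $L$. The difficulty is that the bottom row of a wall is arbitrary, so it may contain the result of a computation that never took place. We therefore let the machine repeat its computation from scratch for as long as it runs.

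A *timer* is a machine with alphabet $\{0,1\}$ which never writes and which halts from every configuration. Let $V$ be a set of pairs $(w,j)$ with $0\le j\le w$, decidable in time polynomial in $\log w$. A tape with $w$ cells and $j$ ones is *valid* if $(w,j)\in V$. Let $L_V(w)$ be the length of the longest run of the timer on a valid tape with $w$ cells, and $0$ if there is no such tape.

**Lemma 3:** *There is an absolute constant $c_0\ge2$ with the following property. For each timer and each such $V$ there is a machine with $L(w)<\infty$ for all $w$ and*

$$L_V(w)\le L(w)\le\max\{L_V(w),c_0w\}\qquad\text{for all large }w.$$

*It consists of the timer, running in parallel with a device that depends only on $V$.*

**Proof:** Keep the tape of the timer on a track that is never changed. A multitape Turing machine can count $w$ and $j$ in binary in $c_1w$ steps, with an absolute integer $c_1$, because $w$ increments of a counter change at most $2w$ digits. It then decides whether $(w,j)\in V$. For large $w$ this *test* needs at most $(c_1+1)w$ steps and at most $w$ cells on each work tape.

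Put the work tapes on separate tracks, each with its own head, and add a clock head. Let $c_2=c_1+2$. The device passes cyclically through three phases.

1. Its heads move right until all of them are on the last cell.
2. They move left until all of them are on the first cell. The clock head erases the work tracks in every cell it visits.
3. The test is started in its initial state, while the clock head advances once every $c_2$ steps. The phase ends when the clock head is on the last cell. If the test rejects, the device halts. If it accepts or tries to leave the tape, it idles.

The whole machine halts as soon as the timer or the device does. Thus $L(w)<\infty$, and runs on valid tapes have length at most $L_V(w)$.

From any configuration, phases 1 and 2 end within $w+O(1)$ steps and phase 3 within $c_2w+O(1)$ steps. Once a phase 1 has ended, all work tracks are erased in the next phase, and every later test gives the correct answer. So for large $w$ every run on an invalid tape has length at most $c_0w$, where $c_0=2c_2+4$. On a valid tape, a device started in phase 1 never halts. This gives the lower bound. *q.e.d.*

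### V. Proof of Theorem 2

Let $E=\{2^{4^i}:i\in\mathbb N\}$, so that the successor of $w$ in $E$ is $w^4$. Let $V=\{(w,j):w\in E\}$.

The timer has two heads. The first runs back and forth between the ends of the tape. The second advances by one cell whenever the first is on an end cell. The timer halts when the second head is on the last cell. For large $w$ its longest run has length between $w^2/2$ and $w^2$. So Lemma 3 gives, for large $w$,

$$w^2/2\le L(w)\le w^2\quad(w\in E),\qquad L(w)\le c_0w\quad(w\notin E).$$

As $w\to\infty$ in $E$, it follows that

$$W(n)/n\to0\ \text{ along }n=w^2/2,\qquad W(n)/n\ge1/c_0\ \text{ along }n=w^3. \tag{6}$$

This machine fixes $S$ and the zeroes. Given $a$ and $b$, put $v=b$ and $u=2a-b$, so that $m=a$. Choose $\lambda$ so large that (5) holds and $m+(\lambda-m)/c_0\ge v$. Proposition 1 and (6) give $\liminf r_n=a$ and $\limsup r_n=b$. *q.e.d.*

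### VI. Proof of Theorem 3

Let $\kappa=-\log(1-1/M)$ for an integer $M$. If $M$ is large, there are integer multiples $m,v$ of $\kappa$ with

$$m+2\kappa<\liminf q_n,\qquad\limsup q_n<v<2m.$$

Put $u=2m-v$ and $s_n=(q_n-m)/\kappa$. Then $0<u<v$, and $2\le s_n\le v/\kappa$ for large $n$.

Approximating $\kappa=\sum_{i\ge1}1/(iM^i)$ by $\lceil\log w\rceil$ terms, we obtain an efficiently computable integer sequence

$$g(w)=(1+o(1))\,w/s_w.$$

Let $V=\{(w,j):j\le g(w)\}$.

For $K\in\mathbb N$ take the timer with $K$ states and one head, which advances once every $K$ steps and halts on a zero or on the last cell. On a tape with $j<w$ ones its runs have length at most $Kj+1$. This is attained if the ones come first. Hence $L_V(w)=Kg(w)+1$ for large $w$.

The device of Lemma 3 does not depend on $K$, so $|T|=O(K)$. We can therefore fix $K>2c_0v/\kappa$ so large that $\lambda=m+K\kappa$ satisfies (5). Then $Kg(w)\ge c_0w$ for large $w$, and Lemma 3 yields

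$$L(w)=(1+o(1))\,Kw/s_w.$$

In particular $W(n)/n$ eventually lies between two positive constants. By slow oscillation, both $s_{W(n)}$ and $s_{W(n)-1}$ equal $s_n+o(1)$. From $L(W(n)-1)<n\le L(W(n))$ we get $W(n)/n=s_n/K+o(1)$. Proposition 1 now gives

$$r_n=\min\{v,\ m+\kappa s_n\}+o(1)=q_n+o(1).$$

The numbers $e^{-u},e^{-v},e^{-\lambda}$ are integer powers of $1-1/M$, so both matrices are rational. *q.e.d.*

### VII. Proof of Theorem 4 and of the Corollary

Condition (2) is necessary by Theorem 1 c). Theorem 2 realizes all pairs in (2) except $(0,0)$ and $(\infty,\infty)$. For the first of these, let all entries of both matrices equal $1/|S|$. For the second, apply Lemma 2 to a single letter with no allowed pairs; then $B_2=0$. This proves a).

For rational fields with finite rates, (R1) gives

$$r_n=-n^{-2}\log\sum_x\frac{G_0(x)}{Z_{0,n}}\wedge\frac{G_1(x)}{Z_{1,n}}+O(1/n).$$

The sum is a positive rational which can be computed from $n$. This proves necessity in b).

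Conversely, let $(y_i)$ be a computable sequence of rationals with lower limit $a$ and upper limit $b$. We may assume $0<a\le b<2a$. Insert equidistant terms between $y_i$ and $y_{i+1}$, at distances at most $1/i$. This preserves $a$ and $b$.

Take a program which prints the new sequence and completes at most one term per step. Let $q_n$ be the last term completed after $\lfloor\log_2n\rfloor$ steps, and $1$ if there is none. Then $(q_n)$ is efficiently computable and runs through all terms in order. At most one term is added between $n$ and $2n$, so $(q_n)$ is slowly oscillating. Theorem 3 completes the proof of b). Part a) of the Corollary is the case $a=b$.

For part b) of the Corollary, note that $a=b$ is the Cauchy condition for the computable sequence $B_n^{1/n^2}$. This condition is $\Pi_3^0$.

Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [Soa87]. So every $\Pi_3^0$ statement can effectively be put in the form "all $U_i$, $i\ge1$, are finite", with uniformly enumerable sets $U_i$. Enumerate at most one new element per stage. Put $y_{2j}=3+1/i$ if stage $j$ adds an element to $U_i$, and let all other terms equal $3$. Then $(y_j)$ converges exactly if all $U_i$ are finite.

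Apply the construction above to this sequence. Since its values lie in $[3,4]$, the numbers $M,m,v$ can be fixed in advance. The machine, $K$ and the matrices are then computable from the program; the thresholds for "large $w$" are never needed. This proves hardness. *q.e.d.*

## 6 Large deviations for planar systems with zeroes

On the line, Theorem 4 of [SW97] gives large deviation bounds for the paths allowed by an arbitrary pattern of zeroes. Its planar analogue fails. The pressure with free boundary always exists, by the argument for (3), but the microcanonical entropy need not.

For a function $f$ on the alphabet write $\bar f_n=n^{-2}\sum_{z\in\Lambda_n}f(x(z))$. A large deviation principle always means one at speed $n^2$.

**Theorem 5:** *There are a finite alphabet with nearest neighbour constraints, a function $f$ with values in $\{-1,0,1\}$, and $\gamma>0$ with the following property. For every $0<\eta\le\frac12$, the number $N_n(\eta)$ of admissible arrays on $\Lambda_n$ with $|\bar f_n|\le\eta$ satisfies*

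$$\liminf n^{-2}\log N_n(\eta)\le(1-\gamma)\log2,\qquad\limsup n^{-2}\log N_n(\eta)=\log2 .$$

*Under the uniform distributions on admissible arrays, $(\bar f_n)$ satisfies no large deviation principle.*

**Proof:** Take the letters from the proof of Theorem 2, and replace each of $\oplus$ and $\ominus$ by two interchangeable copies. Let $f$ be $1$ on the copies of $\oplus$, $-1$ on the copies of $\ominus$, and $0$ on wall letters. Each of the $e^{o(n^2)}$ old arrays gives $2^{n(n_++n_-)}$ new ones. So there are $2^{n^2+o(n^2)}$ in total.

Along the first sequence in (6), Lemma 1 b) gives arrays with $|n_+-n_-|\le1$ and $n_++n_-=n-o(n)$. This yields the upper limit.

Along the second sequence, an array with $|\bar f_n|\le\eta$ has $n_++n_-\le\eta n$ if one of $n_\pm$ vanishes, and $n_++n_-\le(1-1/c_0)n$ otherwise. This yields the lower limit, with $\gamma=1/c_0$.

A rate function would have infimum $0$ on $[-\frac14,\frac14]$, by the upper bound for closed sets. The lower bound for the open set $(-\frac12,\frac12)$ would then fail. *q.e.d.*

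A stationary irreducible chain satisfies the large deviation principle whatever its zeroes are ([SW97], Theorem 6). This too has no planar analogue, even for a single infinite volume measure.

**Theorem 6:** *There are a stationary Gibbs measure $P$ for nonnegative nearest neighbour weights on a finite alphabet, with exponentially decaying correlations, and a function $f$ with values in $\{0,1\}$, such that*

$$\limsup n^{-2}\log P(\bar f_n=1)>-\infty,\qquad\liminf n^{-2}\log P(\bar f_n>\tfrac12)=-\infty.$$

*In particular $(\bar f_n)$ satisfies no large deviation principle under $P$.*

We use the following standard consequence of the cluster expansion ([KP86]; see also [FV17], Chapter 5).

**Proposition 2:** *Consider a gas of finite connected sets $Q\subset\mathbb Z^2$ which may not overlap or be adjacent, with translation invariant activities $z(Q)\ge0$. Suppose that for every finite $\Delta\subset\mathbb Z^2$*

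$$\sum_{Q\text{ meets or is adjacent to }\Delta}z(Q)e^{2|Q|}\le|\Delta|.$$

*Then the finite volume distributions converge to a stationary measure with exponentially decaying correlations. Under it, $Q$ occurs with probability between $z(Q)e^{-|Q|}$ and $z(Q)$.*

**Proof of Theorem 6:** Take a machine which behaves as follows when started in a state $z_0$ on a blank tape, with all heads on the first cell. It stays in $z_0$ for exactly $w$ configurations, while one head walks to the last cell, and never returns to $z_0$. It then sweeps the tape four times, counts $w$ and halts. It accepts exactly if $w\in E$ and $w\ge w_0$, where $w_0$ is large enough for the computation to fit on the tape. An accepting run has a length $t(w)$ with $4w\le t(w)\le Cw$.

Modify the letters of section 5 as follows.

- Identify $\ominus$ with $\oplus$.
- Give each wall letter a flag "bottom", which must agree for horizontally adjacent wall letters.
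- A bottom letter must have state $z_0$ and a blank symbol. If it is marked first, all its offsets must be $0$.
- Below a bottom letter, allow $\oplus$ and nothing else. Above a letter with the accepting state, allow $\oplus$.

Consider an admissible configuration on $\mathbb Z^2$ with finitely many wall letters. By the proof of Lemma 1, each maximal horizontal segment of wall letters codes a configuration of the machine. Following it downwards we reach the initial configuration, and following it upwards an accepting one. So these configurations correspond bijectively to finite families of disjoint, nonadjacent $w\times t(w)$ rectangles with accepted widths $w$.

Give every wall letter the weight $\varepsilon$, and $\oplus$ the weight $1$. The Gibbs distributions with boundary condition $\oplus$ are then those of a gas of rectangles with $z(Q)=\varepsilon^{|Q|}$. There is at most one shape for each $w$, and at most $5|\Delta||Q|$ translates of $Q$ meet or are adjacent to $\Delta$. So Proposition 2 applies for small $\varepsilon$. The limit $P$ is a Gibbs measure, being a limit of finite volume Gibbs distributions. Let $f$ be the indicator of the wall letters with state $z_0$.

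Let $n$ be an accepted width. The rectangle of width $n$ with lower left corner $(1,1)$ forces $\bar f_n=1$. It occurs with probability at least $(\varepsilon/e)^{Cn^2}$, which proves the first assertion.

Now let $n=w^3$ with $w\in E$ large. Every rectangle has width at most $w$ or at least $w^4$. Suppose that only narrow rectangles meet $\Lambda_n$. In each column, every run of ones of $f$ then has length at most $w$ and is followed by at least three times as many zeroes. Hence $\bar f_n\le\frac14+w/n\le\frac12$. Therefore, for small $\varepsilon$,

$$P(\bar f_n>\tfrac12)\le n^2\sum_{w'\ge w^4\text{ accepted}}w't(w')\,\varepsilon^{w't(w')}\le n^2e^{-w^8}=n^2e^{-n^{8/3}}.$$

This proves the second assertion. A rate function would have to be finite at $1$ by the first assertion, and infinite at $1$ by the second. *q.e.d.*

## 7 Conclusion

For finite Markov chains, zeroes change the formula for the risk rate but not its existence. For regular planar fields, the rate still exists if the supports are nested or the weights are symmetric. In general the only restriction is that a divergent sequence $(r_n)$ has $0<a<b<2a$, together with computability when the parameters are rational. All these possibilities occur for two ergodic chains running in different directions. Our state spaces are large, and we do not know the smallest number of states for which a crossword experiment has no rate.
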